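\documentclass[letterpaper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\all}{\hbox{for all}}
\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\dbs}{^{**}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{{\textstyle\frac{1}{2}}}
\newcommand{\fourth}{{\textstyle\frac{1}{4}}}
\newcommand{\lr}{\Longrightarrow}
\newcommand{\RR}{\mathbb R}
\newcommand{\ts}{\textstyle}
\newcommand{\wh}{\widehat}
\newcommand{\Lem}{Lemma~\ref}
\newcommand{\Sec}{Section~\ref}
\newcommand{\Thm}{Theorem~\ref}

\title{Gossez's skew linear map and monotonicity modulo $c_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

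\maketitle

\begin{abstract}\noindent
We prove that every continuous map from $\ell_1$ into $\ell_\infty$ that is bounded on bounded sets becomes maximally monotone on the addition of a suitable continuous map into $c_0$. We then determine the elements $x\dbs$ of the bidual of a separable Banach space for which every bounded continuous function is the composition of $x\dbs$ with a monotone map: they are the ones that are not weak$^*$ limits of sequences from the space. We also show that the union of $c_0$ with any weak$^*$ compact subset of $\ell_\infty$ is the range of a single-valued, everywhere defined, coercive, maximally monotone map on $\ell_1$.
\end{abstract}

{\small \noindent {\bfseries 2020 Mathematics Subject Classification:}
{Primary 47H05; Secondary 46B10, 46B03, 54C65.}}

\noindent {\bfseries Keywords:} Skew linear operator, maximal monotonicity, norming subspace, first Baire class.

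\section{Introduction}
In \cite{GOSSEZRANGE}, Gossez introduces a skew linear map $G\colon\ \ell_1 \to \ell_\infty$ \big(see eqn.\ \eqref{GDEF}\big) whose values lie in the space $c$ of convergent sequences. Writing $e^* := (1,1,\dots)$,
\begin{equation}\label{LIM}
\all\ x \in \ell_1,\quad \ts\lim_{m \to \infty}(Gx)_m = -\bra{x}{e^*}.
\end{equation}
In \cite{SIMONS}, Simons bases his analysis of $G$ on this identity, and goes on to compute the function $x \mapsto \bra{Gx}{x\dbs}$ for every $x\dbs \in \ell_1\dbs$. This suggests a question that we have not seen raised. {\em Which functions of $x$ can appear on the right of \eqref{LIM} if $G$ is replaced by a monotone map that need not be linear?} More generally, given a Banach space $E$ and $x\dbs \in E\dbs$, which functions have the form $x \mapsto \bra{Tx}{x\dbs}$ with $T\colon\ E \to E^*$ monotone? If $x\dbs$ comes from an element $w$ of $E$ then such a function is nondecreasing in the direction $w$, and one might expect some restriction to survive in general.
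\par
In \Thm{MODthm}, we shall prove that {\em every} continuous function that is bounded on bounded sets can appear in \eqref{LIM}. In fact, every continuous map $\Phi\colon\ \ell_1 \to \ell_\infty$ that is bounded on bounded sets agrees modulo $c_0$ with a continuous, coercive, maximally monotone map. \big(For linear $\Phi$, a skew map is obtained by keeping the entries of the matrix of $\Phi$ below the diagonal and reflecting them with a change of sign. If $\Phi = -\bra{\cdot}{e^*}e^*$, this gives $G$.\big) In \Thm{BIthm}, we shall prove that, for separable $E$, the same freedom is available for $x\dbs$ exactly when $x\dbs$ is not the weak$^*$ limit of a sequence from $E$. So such an $x\dbs$ exists exactly when $E$ contains $\ell_1$.
\par
Much of the earlier work on $G$ concerns ranges. Write $R(\cdot)$ for the range and $J$ for the duality map. The set $\overline{R(G + \lambda J)}$ was shown to be nonconvex for certain small $\lambda > 0$ in \cite{GOSSEZCONV}, for $0 < \lambda < 4$ in \cite{SIMONS}, and for all $\lambda > 0$ by Bauschke, Moursi and Wang in \cite{BMW}. These sets are cones, and their closed convex hull is $\ell_\infty$. In \Thm{RANGEthm}, we shall see that the range of an everywhere defined, coercive, maximally monotone map on $\ell_1$ can be $c_0 \cup A$ for {\em any} weak$^*$ compact set $A$. In particular, it can have an isolated point.
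\par
Triangular relatives of $G$ were used in \cite{BS} and \cite{BBWY} to construct pathological linear operators on other spaces, and recently by Yang \cite{YANG} and Bo\c{t} \cite{BOT} to disprove Rockafellar's sum conjecture. These last examples are the closest precedent that we know for our question. In \cite[Eqn.\ (9)]{BOT}, certain elements of the bidual, composed with a monotone operator, give specific nonlinear Lipschitz functions, on a domain with empty interior. As in that paper, we shall offset a negative quadratic term by a positive one. However, our maps are defined everywhere, and the functions that we prescribe are not subject to any modulus of continuity.
\par
In \Sec{GOSSsec}, we apply the skewness of $G$ to the increments of a running maximum of affine functions. The outcome is eqn.\ \eqref{MAX2}, on which all our constructions rest. In \Sec{SELsec}, we deduce a monotone selection theorem for approximate subdifferentials, \Thm{SELthm}. This leads to the results modulo $c_0$ in \Sec{MODsec}. \Sec{BIsec} treats general elements of the bidual, and \Sec{RANGEsec} treats ranges. Apart from textbook functional analysis, we use the results of Baire and Odell--Rosenthal stated in \Lem{ORlem}, and the local boundedness of monotone maps.
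\par
Throughout, the scalars are real and $E$ is a nonzero {\em separable} Banach space. ``Continuous'', without qualification, refers to the norm topologies.

\section{A nonlinear use of Gossez's operator}\label{GOSSsec}
\begin{definition}\label{ADMdef}
If $x,x' \in E$ and $h$ is any map defined on $E$, we write $\Delta x := x - x'$ and $\Delta h := h(x) - h(x')$. Statements involving $\Delta$ are asserted for all $x,x' \in E$. Thus $T\colon\ E \to E^*$ is {\em monotone} if $\bra{\Delta x}{\Delta T} \ge 0$. We say that $T$ is {\em admissible} if it is norm-to-weak$^*$ continuous, bounded on bounded sets, strictly monotone \big($\bra{\Delta x}{\Delta T} > 0$ when $x \ne x'$\big) and coercive \big($\bra{x}{Tx}/\|x\| \to \infty$ as $\|x\| \to \infty$\big).
\par
An admissible map is maximally monotone, by Minty's argument: if $\bra{x - w}{x^* - Tw} \ge 0$ for all $w \in E$ then, putting $w = x - tv$ with $v \in E$ and letting $t \downarrow 0$, we obtain $x^* = Tx$.
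\par
Gossez's operator is given, for $v \in \ell_1$, by
\begin{equation}\label{GDEF}
(Gv)_n := \ts\sum_{k > n}v_k - \sum_{k < n}v_k.
\end{equation}
It is {\em skew}, that is to say, $\bra{v}{Gv} = 0$.
\end{definition}

We shall twice use the following observation.
\begin{equation}\label{TAIL}
\parbox{0.85\textwidth}{If $\|P - P_n\| \le r_n$ on an open set, where the maps $P_n$ and the functions $r_n$ are continuous and $r_n \to 0$ pointwise, then $P$ is continuous on that set.}
\end{equation}
Indeed, $\limsup_{x' \to x}\|Px' - Px\| \le 2r_n(x)$ for every $n$.

\begin{lemma}\label{MAXlem}
Let $g,h\colon\ E \to \RR$ be continuous and $g \le h$. Let $(y_n^*)_{n \ge 1}$ be bounded in $E^*$, and let $a_n$ be an affine function with linear part $y_n^*$ such that $a_n \le h$. Suppose that $\sup_na_n(x) = h(x)$ whenever $g(x) < h(x)$. Put $g_0 := g$, $g_n := \max(g_{n - 1},a_n)$ and $u_n := g_n - g_{n - 1}$. Then
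\begin{equation}\label{MAX1}
u_n \ge 0,\qquad \ts\sum_nu_n = h - g,\qquad u_n(x) > 0 \lr a_n(x) > g(x).
\end{equation}
Furthermore, $Px := \sum_nu_n(x)y_n^*$ defines a continuous map $P\colon\ E \to E^*$, and
\begin{equation}\label{MAX2}
\bra{\Delta x}{\Delta P} \ge \half(\Delta h)^2 - \half(\Delta g)^2.
\end{equation}
\end{lemma}
\begin{proof}
The functions $g_n$ increase pointwise to $h$, which gives \eqref{MAX1}. The continuity of $P$ follows from \eqref{TAIL}, with $r_n := (h - g_n)\sup_k\|y_k^*\|$.
\par
Fix $x,x' \in E$, and let $v := (\Delta u_n)_{n \ge 1} \in \ell_1$ and $\sigma := \sum_nv_n = \Delta h - \Delta g$. Now $u_n = (a_n - g_{n - 1})^+$ and, for all $s,t \in \RR$, $(s^+ - t^+)(s - t) \ge (s^+ - t^+)^2$. Thus $v_n(\Delta a_n - \Delta g_{n - 1}) \ge v_n^2$. Consequently, from \eqref{GDEF},
\begin{equation*}
v_n\Delta a_n \ge v_n\big(\Delta g + \ts\sum_{k \le n}v_k\big) = v_n\Delta g + \half v_n\big(\sigma + v_n - (Gv)_n\big).
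\end{equation*}
Summing over $n$ and using the skewness of $G$,
\begin{equation*}
\bra{\Delta x}{\Delta P} = \ts\sum_nv_n\Delta a_n \ge \sigma\Delta g + \half\sigma^2 = \half(\Delta g + \sigma)^2 - \half(\Delta g)^2.
\end{equation*}
Since $\Delta g + \sigma = \Delta h$, this is \eqref{MAX2}.
\end{proof}

\begin{definition}\label{NORMdef}
A closed subspace $Y$ of $E^*$ is {\em norming} if
\begin{equation*}
|x|_Y := \sup\{\bra{x}{y^*}\colon\ y^* \in Y,\ \|y^*\| \le 1\}
\end{equation*}
defines an equivalent norm on $E$. Until the end of \Sec{SELsec}, we fix a norming subspace $Y$ and a dense sequence $(b_k)_{k \ge 1}$ in $E$. Let
\begin{equation*}
\rho_k(x) := \min\big(|x - b_k|_Y,1\big)\quad\hbox{and}\quad d = d(x,x') := \big(\ts\sum_k2^{-k}(\Delta\rho_k)^2\big)^{1/2}.
\end{equation*}
Clearly $d \le \|\Delta x\|$ and, taking $b_k$ close to $x$, we see that $d > 0$ if $x \ne x'$. By a {\em bump} we mean a function $\beta\colon\ E \to [0,1]$ such that the set $\{\beta > 0\}$ is bounded and, for some constant $L$, $|\Delta\beta| \le Ld$. Bumps are continuous.
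\end{definition}

\begin{lemma}\label{Slem}
There exists a continuous map $S\colon\ E \to Y$ such that $\|Sx\| \le 1$ for all $x \in E$, and
\begin{equation}\label{S1}
\bra{\Delta x}{\Delta S} \ge \half d^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $E$ is separable, there is a sequence $(y_n^*)$ in the unit ball of $Y$ such that $|\cdot|_Y = \sup_n\bra{\cdot}{y_n^*}$. For each $k$, we apply \Lem{MAXlem} with $h := |\cdot - b_k|_Y$, $g := (h - 1)^+$ and $a_n := \bra{\cdot - b_k}{y_n^*}$. Since $h - g = \rho_k \le 1$, we obtain a continuous map $P_k$ of $E$ into the unit ball of $Y$. Both $\rho_k$ and $g$ are nondecreasing functions of $h$, and so $\Delta\rho_k\Delta g \ge 0$. Thus, from \eqref{MAX2},
\begin{equation*}
\bra{\Delta x}{\Delta P_k} \ge \half(\Delta\rho_k)^2 + \Delta\rho_k\Delta g \ge \half(\Delta\rho_k)^2.
\end{equation*}
The map $S := \sum_k2^{-k}P_k$ has the required properties.
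\end{proof}

\section{On monotone selections on general separable spaces}\label{SELsec}
In this section, $f\colon\ E \to \RR$ is convex and bounded on bounded sets, and hence continuous. For $\eps \ge 0$, $\partial_\eps f(x)$ is the closed convex set of those $x^* \in E^*$ such that,
\begin{equation}\label{SUB1}
\all\ w \in E,\quad f(w) \ge f(x) + \bra{w - x}{x^*} - \eps.
\end{equation}
If $\partial_0f(x)$ has exactly one element, we denote it by $\nabla f(x)$. Taking $\|w - x\| \le 1$ in \eqref{SUB1}, we see that
\begin{equation}\label{SUB2}
\|x\| \le r\hbox{ and }x^* \in \partial_1f(x) \lr \|x^*\| \le 1 + 2\ts\sup_{\|w\| \le r + 1}|f(w)|.
\end{equation}
Michael's theorem \cite{MICHAEL} is the usual source of continuous selections, but it gives no information about monotonicity. \Lem{Vlem} supplies that information on the set where a bump is positive, and \Lem{BUMPlem} shows that there are enough bumps.

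\begin{lemma}\label{Vlem}
Let $\beta$ be a bump and $C$ be a closed convex subset of $E^*$ that meets $\partial_\delta f(x)$ whenever $\beta(x) > 0$ and $\delta > 0$. Let $\eps > 0$. Then there exists a continuous map $V\colon\ E \to E^*$ such that $Vx = 0$ if $\beta(x) = 0$,
\begin{equation}\label{V1}
\beta(x) > 0 \lr Vx \in \beta(x)\big(C \cap \partial_\eps f(x)\big),
\end{equation}
and
\begin{equation}\label{V2}
\bra{\Delta x}{\Delta V} \ge \Delta\beta\,\Delta f - \eps d^2.
\end{equation}
\end{lemma}
\begin{proof}
We may suppose that $\beta \ne 0$. Let $(x_n)$ run through a countable dense subset of $\{\beta > 0\}$, taking each value infinitely often. Choose $y_n^* \in C \cap \partial_{1/n}f(x_n)$, and let
\begin{equation*}
a_n := f(x_n) + \bra{\cdot - x_n}{y_n^*} - 1/n \le f.
\end{equation*}
From \eqref{SUB2}, $(y_n^*)$ is bounded. So $\sup_na_n$ is Lipschitz. It agrees with $f$ at every $x_n$, and hence on $\{\beta > 0\}$.
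\par
Suppose that $|\Delta\beta| \le Ld$, and choose $0 < \delta \le \eps$ so that $\half\delta L^2 \le \eps$. We apply \Lem{MAXlem} with $h := f$ and $g := f - \delta\beta$, and put $V := P/\delta$. From \eqref{MAX1}, $\sum_nu_n/\delta = \beta$. So $Vx = 0$ if $\beta(x) = 0$. If $u_n(x) > 0$ then $a_n(x) > f(x) - \delta$ and so, for all $w \in E$,
\begin{equation*}
f(w) \ge a_n(w) = a_n(x) + \bra{w - x}{y_n^*} \ge f(x) + \bra{w - x}{y_n^*} - \eps.
\end{equation*}
Thus, if $\beta(x) > 0$, $Vx/\beta(x)$ is a countable convex combination of elements of the closed convex set $C \cap \partial_\eps f(x)$, which gives \eqref{V1}. Finally, from \eqref{MAX2},
\begin{equation*}
\bra{\Delta x}{\Delta V} \ge \frac{(\Delta f)^2 - (\Delta f - \delta\Delta\beta)^2}{2\delta} = \Delta\beta\,\Delta f - \half\delta(\Delta\beta)^2,
\end{equation*}
and \eqref{V2} follows from the choice of $\delta$.
\end{proof}

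\begin{lemma}\label{BUMPlem}
Every lower semicontinuous function $\theta\colon\ E \to [0,1]$ is the pointwise sum of a sequence of bumps.
\end{lemma}
\begin{proof}
The functions $\min\big(\gamma,m(r - \rho_k)^+\big)$, where $k,m$ are positive integers and $\gamma,r \in [0,1)$ are rational, form a countable family of bumps that contains $0$. Let $(\alpha_n)_{n \ge 1}$ list those that are dominated by $\theta$. Suppose that $\gamma$ is rational and $0 < \gamma < \theta(x)$. Choose a rational $r \in (0,1)$ so that $\theta(w) > \gamma$ whenever $|w - x|_Y < 2r$, then $k$ so that $\rho_k(x) < r$, and then $m$ so that $m(r - \rho_k(x)) \ge \gamma$. The corresponding bump is dominated by $\theta$ and has the value $\gamma$ at $x$. Thus $\sup_n\alpha_n = \theta$. The successive differences of the sequence $0,\ \alpha_1,\ \max(\alpha_1,\alpha_2),\dots$ are bumps, and their sum is $\theta$.
\end{proof}

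In \Thm{SELthm}, $S$ is the map of \Lem{Slem} and $1_\Omega$ is the characteristic function of $\Omega$. It will be important in \Sec{RANGEsec} that $S$ does not depend on $f$ or $\Omega$.

\begin{theorem}\label{SELthm}
Suppose that $f(x)/\|x\| \to \infty$ as $\|x\| \to \infty$, $\Omega$ is open in $E$, and $\nabla f(x)$ exists for all $x \in E \setminus \Omega$. Let $(\theta_i)$ be a countable family of lower semicontinuous functions from $E$ into $[0,1]$ with $\sum_i\theta_i = 1_\Omega$, and let $C_i$ be closed convex subsets of $E^*$ such that
\begin{equation}\label{SEL1}
\theta_i(x) > 0\hbox{ and }\eps > 0 \lr C_i \cap \partial_\eps f(x) \ne \emptyset.
\end{equation}
Then there exists an admissible map $T\colon\ E \to E^*$, continuous on $\Omega$, such that,
\begin{equation}\label{SEL2}
\all\ x \in E \setminus \Omega,\quad Tx = Sx + \nabla f(x)
\end{equation}
and, for all $x \in \Omega$, there exist $y_i^* \in C_i \cap \partial_1f(x)$ such that
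\begin{equation}\label{SEL3}
Tx = Sx + \ts\sum_{\{i\colon \theta_i(x) > 0\}}\theta_i(x)y_i^*.
\end{equation}
\end{theorem}
\begin{proof}
From \Lem{BUMPlem}, there are bumps $\beta_j$ and indices $i(j)$ ($j \ge 1$) such that $\theta_i = \sum_{\{j\colon i(j) = i\}}\beta_j$. Let $\eps_j := 2^{-j - 2}$, and let $V_j$ be given by \Lem{Vlem} for $\beta_j$, $C_{i(j)}$ and $\eps_j$. Let $Nx := 0$ for $x \in \Omega$ and $Nx := \nabla f(x)$ otherwise. We define
\begin{equation*}
U := N + \ts\sum_jV_j\quad\hbox{and}\quad T := S + U.
\end{equation*}
From \eqref{SUB2} and \eqref{V1}, on any bounded set there is a constant $M$ such that $\|V_j\| \le M\beta_j$ for all $j$. So the series converges absolutely, and \eqref{TAIL}, with $r_n := M\big(1 - \sum_{j \le n}\beta_j\big)$, shows that $T$ is continuous on $\Omega$. Eqn.\ \eqref{SEL2} is clear, and \eqref{SEL3} follows from \eqref{V1} by grouping the terms with the same value of $i(j)$.
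\par
Let $\chi := 1 - 1_\Omega$. From \eqref{SUB1}, $\bra{x - x'}{Nx} \ge \chi(x)\big(f(x) - f(x')\big)$. Interchanging $x$ and $x'$ and adding, $\bra{\Delta x}{\Delta N} \ge \Delta\chi\,\Delta f$. Since $\chi + \sum_j\beta_j$ is constant, \eqref{S1} and \eqref{V2} now give
\begin{equation*}
\bra{\Delta x}{\Delta T} \ge \half d^2 + \big(\Delta\chi + \ts\sum_j\Delta\beta_j\big)\Delta f - \sum_j\eps_jd^2 = \fourth d^2.
\end{equation*}
Thus $T$ is strictly monotone.
\par
Let $\eta := \sum_j\eps_j\beta_j$. Then $\eta$ is continuous, $0 \le \eta \le 1$, $\eta = 0$ on $E \setminus \Omega$ and, taking convex combinations in \eqref{SUB1},
\begin{equation}\label{SEL4}
\all\ x \in E,\quad Ux \in \partial_{\eta(x)}f(x).
\end{equation}
From \eqref{SUB2}, $T$ is bounded on bounded sets. From \eqref{SUB1} with $w = 0$, $\bra{x}{Tx} \ge f(x) - f(0) - 1 - \|x\|$, and so $T$ is coercive. Finally, suppose that $x_n \to x \in E \setminus \Omega$. Then $(Ux_n)$ is bounded and $\eta(x_n) \to 0$. So, from \eqref{SEL4}, every weak$^*$ cluster point of $(Ux_n)$ lies in $\partial_0f(x) = \{Ux\}$. Thus $T$ is norm-to-weak$^*$ continuous at $x$, and so $T$ is admissible.
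\end{proof}

\section{Monotonicity modulo $c_0$}\label{MODsec}
We start by writing a continuous map as an exact convex combination of nearby constants. The proof is by successive approximation, in the manner of \cite{MICHAEL}.

\begin{lemma}\label{DEClem}
Let $Z$ be a Banach space and $\varphi\colon\ E \to Z$ be continuous. Then there exist countably many continuous functions $\theta_i\colon\ E \to [0,1]$ and points $z_i \in Z$ such that
\begin{equation}\label{DEC1}
\ts\sum_i\theta_i = 1,\qquad \sum_i\theta_iz_i = \varphi,\qquad \theta_i(x) > 0 \lr \|z_i - \varphi(x)\| \le 1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi_0 := \varphi$. Given a continuous map $\varphi_{k - 1}\colon\ E \to Z$, choose a countable, locally finite, continuous partition of unity $(\alpha_{kj})_j$ on $E$ and points $z_{kj} \in Z$ such that $\|z_{kj} - \varphi_{k - 1}(x)\| \le 2^{-k}$ whenever $\alpha_{kj}(x) > 0$. Let
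\begin{equation*}
\varphi_k := 2\varphi_{k - 1} - \ts\sum_j\alpha_{kj}z_{kj}.
\end{equation*}
Then $\varphi_k$ is continuous and $\|\varphi_k - \varphi_{k - 1}\| \le 2^{-k}$. Consequently, $\|\varphi_k - \varphi\| \le 1 - 2^{-k}$, and $\|z_{kj} - \varphi(x)\| \le 1$ whenever $\alpha_{kj}(x) > 0$. By induction,
\begin{equation*}
\varphi = \ts\sum_{k = 1}^n\sum_j2^{-k}\alpha_{kj}z_{kj} + 2^{-n}\varphi_n.
\end{equation*}
Letting $n \to \infty$, we obtain \eqref{DEC1} with $i = (k,j)$ and $\theta_i := 2^{-k}\alpha_{kj}$.
\end{proof}

\begin{theorem}\label{LIFTthm}
Let $Z$ be a Banach space and $Q\colon\ E^* \to Z$ be bounded and linear. Suppose that $D$ is a bounded subset of $E^*$ whose support function $p(x) := \sup\{\bra{x}{x^*}\colon\ x^* \in D\}$ satisfies $p \ge \|\cdot\|$ and, for all $x \in E$ and all $z \in Z$ with $\|z\| \le 1$,
\begin{equation}\label{LIFT1}
p(x) = \sup\{\bra{x}{x^*}\colon\ x^* \in D,\ Qx^* = z\}.
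\end{equation}
Let $\varphi\colon\ E \to Z$ be continuous and bounded on bounded sets. Then there exists a continuous admissible map $T\colon\ E \to E^*$ such that $QT = \varphi$.
\end{theorem}
\begin{proof}
From \eqref{LIFT1} with $z = 0$, the kernel $Y$ of $Q$ is norming. Choose a continuous nondecreasing function $\mu$ on $[0,\infty)$ such that $\mu(t) \ge 1 + t + \sup_{\|x\| \le t}\|\varphi(x)\|$, and let
\begin{equation*}
f(x) := \ts\int_0^{p(x)}\mu(t)\,dt.
\end{equation*}
Then $f$ is convex and bounded on bounded sets, and $f \ge \half\|\cdot\|^2$. Let $\theta_i$ and $z_i$ be as in \Lem{DEClem}, and $C_i := Q^{-1}(z_i)$.
\par
Suppose that $\theta_i(x) > 0$ and $\eps > 0$, and write $\alpha := \mu(p(x))$. From \eqref{DEC1}, $\|z_i\| \le 1 + \|\varphi(x)\| \le \alpha$. So \eqref{LIFT1} provides $x^* \in D$ such that $Qx^* = z_i/\alpha$ and $\bra{x}{x^*} \ge p(x) - \eps/\alpha$. For all $w \in E$,
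\begin{equation*}
f(w) - f(x) \ge \alpha\big(p(w) - p(x)\big) \ge \bra{w - x}{\alpha x^*} - \eps.
\end{equation*}
Thus $\alpha x^* \in C_i \cap \partial_\eps f(x)$, which establishes \eqref{SEL1}. Let $T$ be given by \Thm{SELthm} with $\Omega := E$. Since $QS = 0$, \eqref{SEL3} and \eqref{DEC1} give $QT = \sum_i\theta_iz_i = \varphi$.
\end{proof}

\begin{theorem}\label{MODthm}
{\rm(a)}\enspace Let $\Phi\colon\ \ell_1 \to \ell_\infty$ be continuous and bounded on bounded sets. Then there exists a continuous admissible map $T\colon\ \ell_1 \to \ell_\infty$ such that,
\begin{equation*}
\all\ x \in \ell_1,\quad Tx - \Phi x \in c_0.
\end{equation*}
{\rm(b)}\enspace Let $\varphi\colon\ \ell_1 \to \RR$. There exists a continuous admissible map $T$ on $\ell_1$ with values in $c$ such that,
\begin{equation*}
\all\ x \in \ell_1,\quad \ts\lim_{m \to \infty}(Tx)_m = \varphi(x)
\end{equation*}
if, and only if, $\varphi$ is continuous and bounded on bounded sets.
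\end{theorem}
\begin{proof}
Let $Q\colon\ \ell_\infty \to \ell_\infty/c_0$ be the quotient map, so that $\|Qx^*\| = \limsup_m|x_m^*|$. Let $D$ be the unit ball of $\ell_\infty$, so that $p = \|\cdot\|_1$. Suppose that $x \in \ell_1$, $\|z\| \le 1$ and $n \ge 1$. Take any representative of $z$, truncate its coordinates to $[-1,1]$, and then replace the first $n$ of them by the signs of $x_1,\dots,x_n$. This produces $x^* \in D$ such that $Qx^* = z$ and $\bra{x}{x^*} \ge \|x\|_1 - 2\sum_{m > n}|x_m|$. Letting $n \to \infty$, we obtain \eqref{LIFT1}. So (a) follows from \Thm{LIFTthm}, applied to $Q\Phi$. In (b), ``only if'' is obvious, and ``if'' follows from (a) with $\Phi x := \varphi(x)e^*$.
\end{proof}

\begin{remark}
For instance, $\lim_m(Tx)_m$ can be a nowhere differentiable function of $x_1$. We can also arrange that $\lim_m(Tx)_{2m} = \cos x_1$ and $\lim_m(Tx)_{2m + 1} = \sin x_1$. In that case, the image of $\overline{R(T)}$ in $\ell_\infty/c_0$ is a circle, and so every line segment in $\overline{R(T)}$ is parallel to $c_0$.
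\end{remark}

\section{On the bidual of a separable space}\label{BIsec}
We write $\wh w$ for the element of $E\dbs$ determined by $w \in E$, and we call $x\dbs \in E\dbs$ {\em sequential} if it is the weak$^*$ limit of a sequence in $\wh E$. We note that
\begin{equation}\label{KER}
x\dbs \in E\dbs \setminus \wh E \lr Y := \ker x\dbs\hbox{ is norming}.
\end{equation}
This is because $|x|_Y$ is the distance from $\wh x$ to $\RR x\dbs$, and the sum $\wh E + \RR x\dbs$ is topologically direct.
\par
Parts (a) and (c) of \Lem{ORlem} are due to Odell and Rosenthal \cite{OR}. Part (b) is the form of Baire's characterization theorem used in \cite{OR}. See also \cite[Chapter XIII]{DIESTEL}.

\begin{lemma}\label{ORlem}
{\rm(a)}\enspace An element of $E\dbs$ is sequential exactly when its restriction to the unit ball of $E^*$, with the weak$^*$ topology, is of the first Baire class.
\par\noindent
{\rm(b)}\enspace If a bounded real function $h$ on a compact metric space is not of the first Baire class then there exist a nonempty closed set $F$ and real numbers $r < s$ such that $F \cap \{h < r\}$ and $F \cap \{h > s\}$ are both dense in $F$.
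\par\noindent
{\rm(c)}\enspace $E$ has a subspace isomorphic to $\ell_1$ exactly when some element of $E\dbs$ is not sequential.
\end{lemma}

\Lem{TREElem} shows that a sequential element does retain a trace of monotonicity. Measuring a function of the first Baire class by how long its approximants can oscillate is a familiar idea, see \cite{KL} and \cite{HOR}. Here, we place the tree of all possible oscillations inside $E$, and use monotonicity to produce an infinite branch.

\begin{lemma}\label{TREElem}
Let $x\dbs \in E\dbs \setminus \wh E$ be sequential, $B$ be an open ball in $E$ and $M > 0$. Then there exists a continuous function $\varphi\colon\ E \to [-3,3]$, vanishing outside $B$, with the following property: there is no monotone map $T\colon\ B \to E^*$ such that,
\begin{equation}\label{TREE1}
\all\ x \in B,\quad \|Tx\| \le M\hbox{ and }\bra{Tx}{x\dbs} = \varphi(x).
\end{equation}
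\end{lemma}
\begin{proof}
Let $\wh{w_n} \to x\dbs$ weak$^*$. The sequence $(w_n)$ is bounded and has no norm-convergent subsequence. So, passing to a subsequence, there exist $\alpha,\gamma > 0$ such that $\alpha \le \|w_n\| \le \gamma$ and $\|w_n - w_m\| \ge \alpha$ whenever $n \ne m$. Let $B$ have center $x_0$ and radius $r$, and choose $0 < \tau \le \half$ so that
\begin{equation*}
2\gamma\tau < r,\qquad 8\gamma\tau \le \alpha\qquad\hbox{and}\qquad 4M\gamma\tau \le 1.
\end{equation*}
If $s = (n_1,\dots,n_j)$ is a strictly increasing sequence of positive integers of length $j \ge 0$, let
\begin{equation*}
x(s) := x_0 + \ts\sum_{i = 1}^j(-\tau)^iw_{n_i}.
\end{equation*}
The terms of this sum after the $i$th have total norm at most $2\gamma\tau^{i + 1}$. In particular, $x(s) \in B$. Furthermore, if $s$ and $s'$ first differ in the $i$th place (we include the case in which one of them has length $i - 1$) then
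\begin{equation}\label{TREE2}
\|x(s) - x(s')\| \ge \alpha\tau^i - 4\gamma\tau^{i + 1} \ge \half\alpha\tau^i.
\end{equation}
\par
Let $\Sigma$ be the set of those $s = (n_1,\dots,n_j)$ for which there exists $x^* \in E^*$ with
\begin{equation}\label{TREE3}
\|x^*\| \le M\quad\hbox{and}\quad(-1)^i\bra{w_{n_i}}{x^*} \ge 1\quad(1 \le i \le j).
\end{equation}
$\Sigma$ contains the empty sequence, and the initial segments of each of its members. We claim that
\begin{equation}\label{TREE4}
\hbox{no infinite sequence has all of its finite initial segments in }\Sigma.
\end{equation}
Otherwise, by weak$^*$ compactness, a single $x^*$ would satisfy \eqref{TREE3} for all $i$, which is impossible since $\bra{w_n}{x^*}$ converges.
\par
Suppose that $s_1,s_2,\dots$ are distinct elements of $\Sigma$ and $\big(x(s_k)\big)$ converges. From \eqref{TREE2}, for each $i$, all but finitely many of the $s_k$ have length at least $i$ and share their first $i$ terms. This contradicts \eqref{TREE4}. Thus the points $x(s)$ ($s \in \Sigma$), which are distinct by \eqref{TREE2}, form a closed discrete subset of $E$ contained in $B$. From Tietze's theorem, there is a continuous function $\varphi\colon\ E \to [-3,3]$, vanishing outside $B$, such that
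\begin{equation*}
\varphi\big(x(s)\big) = 3(-1)^{j + 1}\quad\hbox{whenever $s \in \Sigma$ has length $j$}.
\end{equation*}
\par
Now suppose that $T$ is monotone and satisfies \eqref{TREE1}. We shall choose $n_1 < n_2 < \cdots$ so that, writing $x_j := x(n_1,\dots,n_j)$, for all $j \ge 1$,
\begin{equation}\label{TREE5}
(-1)^j\bra{w_{n_j}}{Tx_{j - 1}} \ge 2\quad\hbox{and}\quad(n_1,\dots,n_j) \in \Sigma.
\end{equation}
Let $j \ge 1$, and suppose that $n_1,\dots,n_{j - 1}$ have been chosen. Then
\begin{equation*}
\ts\lim_n\bra{w_n}{Tx_{j - 1}} = \bra{Tx_{j - 1}}{x\dbs} = \varphi(x_{j - 1}) = 3(-1)^j,
\end{equation*}
so any sufficiently large $n_j$ satisfies the first half of \eqref{TREE5}. Let $1 \le i \le j$. Then $\tau^{-i}(x_j - x_{i - 1}) = (-1)^iw_{n_i} + v$, where $\|v\| \le 2\gamma\tau$. Since $T$ is monotone, $\bra{(-1)^iw_{n_i} + v}{Tx_j - Tx_{i - 1}} \ge 0$, from which
\begin{equation*}
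(-1)^i\bra{w_{n_i}}{Tx_j} \ge (-1)^i\bra{w_{n_i}}{Tx_{i - 1}} - 2M\|v\| \ge 2 - 4M\gamma\tau \ge 1.
\end{equation*}
Thus $x^* := Tx_j$ satisfies \eqref{TREE3}, which gives the second half of \eqref{TREE5}. The induction is complete, and we have contradicted \eqref{TREE4}.
\end{proof}

Note that no continuity or boundedness is required of $T$ in \Thm{BIthm}(c).

\begin{theorem}\label{BIthm}
Let $x\dbs \in E\dbs$. Then the following are equivalent.
\par\noindent
{\rm(a)}\enspace $x\dbs$ is not sequential.
\par\noindent
{\rm(b)}\enspace Whenever $\varphi\colon\ E \to \RR$ is continuous and bounded on bounded sets, there exists a continuous admissible map $T\colon\ E \to E^*$ such that,
\begin{equation}\label{BI1}
\all\ x \in E,\quad \bra{Tx}{x\dbs} = \varphi(x).
\end{equation}
{\rm(c)}\enspace Whenever $\varphi\colon\ E \to [-1,1]$ is continuous, there exists a monotone map $T\colon\ E \to E^*$ satisfying \eqref{BI1}.
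\end{theorem}
\begin{proof}
(a)$\lr$(b). From \Lem{ORlem}(a,b), there exist a nonempty bounded set $F \subset E^*$ and $r < s$ such that $F \cap \{x\dbs < r\}$ and $F \cap \{x\dbs > s\}$ are weak$^*$ dense in $F$. Translating and dilating $F$, we may suppose that $r = -1$ and $s = 1$. Let $p_0$ be the support function of $F$, which is also that of its convex hull, $D_0$. If $x \in E$ and $\eps > 0$ then $\{x^* \in F\colon\ \bra{x}{x^*} > p_0(x) - \eps\}$ is nonempty and relatively weak$^*$ open in $F$. So it contains a point at which $x\dbs < -1$ and a point at which $x\dbs > 1$. On the segment joining these points, $x\dbs$ takes every value in $[-1,1]$. Thus, for all $z \in [-1,1]$,
\begin{equation}\label{BI2}
p_0(x) = \sup\{\bra{x}{x^*}\colon\ x^* \in D_0,\ \bra{x^*}{x\dbs} = z\}.
\end{equation}
Let $Y := \ker x\dbs$ and $D := D_0 + \{y^* \in Y\colon\ \|y^*\| \le \kappa\}$. The support function of $D$ is $p = p_0 + \kappa|\cdot|_Y$ and so, from \eqref{KER}, $p \ge \|\cdot\|$ if $\kappa$ is large enough. From \eqref{BI2}, \eqref{LIFT1} holds with $Z := \RR$ and $Q := x\dbs$. Now (b) follows from \Thm{LIFTthm}.
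\par
It is obvious that (b)$\lr$(c).
\par
(c)$\lr$(a). We suppose that $x\dbs$ is sequential, and show that (c) fails. If $x\dbs = 0$ then \eqref{BI1} forces $\varphi = 0$. If $x\dbs = \wh w \ne 0$ then \eqref{BI1} and monotonicity force $\varphi(w) \ge \varphi(0)$. So we may suppose that $x\dbs \notin \wh E$. Fix a unit vector $u \in E$ and, for $m \ge 1$, let $B_m$ be the open ball with center $4^{-m}u$ and radius $4^{-m - 1}$. Let $\varphi_m$ be given by \Lem{TREElem} with $B := B_m$ and $M := 3m^2$. Since these balls are disjoint, the series $\varphi := \sum_m\varphi_m/(3m)$ converges uniformly to a continuous function from $E$ into $[-1,1]$. Suppose that $T$ is monotone and satisfies \eqref{BI1}. A monotone map is locally bounded at each interior point of its domain \cite[Theorem 1.12]{PHELPS}, and so $T$ is bounded near $0$. Thus, for large $m$, $\|Tx\| \le m$ on $B_m$. But then $3mT$ satisfies \eqref{TREE1} for $B_m$, $3m^2$ and $\varphi_m$, which is impossible.
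\end{proof}

\begin{theorem}\label{CHARthm}
{\rm(a)}\enspace $E$ has a subspace isomorphic to $\ell_1$ if, and only if, some $x\dbs \in E\dbs$ satisfies the conditions of \Thm{BIthm}.
\par\noindent
{\rm(b)}\enspace $E$ is weakly sequentially complete if, and only if, every $x\dbs \in E\dbs \setminus \wh E$ satisfies them. In particular, this is the case for $\ell_1$ and $L_1[0,1]$.
\end{theorem}
\begin{proof}
Part (a) follows from \Thm{BIthm} and \Lem{ORlem}(c). Part (b) follows from \Thm{BIthm}, since weak sequential completeness says precisely that every sequential element of $E\dbs$ lies in $\wh E$.
\end{proof}

\section{$R(T)$}\label{RANGEsec}
So far, we have used \Thm{SELthm} only with $\Omega = E$. We now remove a compact set from $E$ and prescribe the image of that set.

\begin{theorem}\label{Athm}
Let $Y$ be a norming subspace of $E^*$ and $A$ be a nonempty weak$^*$ compact subset of $E^*$. Then there exist a compact set $K \subset E$ and an admissible map $T\colon\ E \to E^*$, continuous on $E \setminus K$, such that
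\begin{equation}\label{A1}
T(K) = A\quad\hbox{and}\quad T(E \setminus K) \subset Y.
\end{equation}
\end{theorem}
\begin{proof}
The statement is not affected by an equivalent renorming, so we may suppose that $\|\cdot\| = |\cdot|_Y$. By the bipolar theorem, the unit ball of $Y$ is then weak$^*$ dense in that of $E^*$. Let $S$ be as in \Lem{Slem}, $r := 1 + \sup_{a^* \in A}\|a^*\|$, and $(v_n)_{n \ge 1}$ be dense in the unit ball of $E$. Define $H\colon\ E^* \to E$ and $k\colon\ E^* \to \RR$ by
\begin{equation*}
Hx^* := \ts\sum_n2^{-n}\bra{v_n}{x^*}v_n\quad\hbox{and}\quad k(x^*) := \half\bra{Hx^*}{x^*} + \half\big((\|x^*\| - r)^+\big)^2.
\end{equation*}
Then $H$ is weak$^*$-to-norm continuous on bounded sets, and the bilinear form $\bra{Hx^*}{y^*}$ is symmetric and positive definite. The function $k$ is strictly convex and weak$^*$ lower semicontinuous. Let
\begin{equation*}
f(x) := \ts\sup_{x^* \in E^*}\big[\bra{x}{x^*} - k(x^*)\big].
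\end{equation*}
Since $\half\big((\|x^*\| - r)^+\big)^2 \le k(x^*) \le \|x^*\|^2$, we have $\fourth\|x\|^2 \le f(x) \le r\|x\| + \half\|x\|^2$. By the Fenchel--Moreau theorem, $k$ is the conjugate of $f$. Thus
\begin{equation}\label{A2}
x^* \in \partial_\eps f(x) \iff \bra{x}{x^*} - k(x^*) \ge f(x) - \eps.
\end{equation}
Since $f$ is continuous and $k$ is strictly convex, $\nabla f(x)$ exists for all $x \in E$. It is the weak$^*$ limit of a net $(y_\nu^*)$ in $Y$ with $\|y_\nu^*\| \le \|\nabla f(x)\|$, and then $\limsup_\nu k(y_\nu^*) \le k\big(\nabla f(x)\big)$. So, from \eqref{A2},
\begin{equation}\label{A3}
x \in E\hbox{ and }\eps > 0 \lr Y \cap \partial_\eps f(x) \ne \emptyset.
\end{equation}
If $\|x^*\| \le r$ then, for all $y^* \in E^*$,
\begin{align*}
\bra{Hx^*}{y^*} - k(y^*) &\le \bra{Hx^*}{y^*} - \half\bra{Hy^*}{y^*}\\
&\le \half\bra{Hx^*}{x^*} = \bra{Hx^*}{x^*} - k(x^*).
\end{align*}
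Using \eqref{A2} again,
\begin{equation}\label{A4}
\|x^*\| \le r \lr \nabla f(Hx^*) = x^*.
\end{equation}
\par
The set $\Lambda := \{x^* \in E^*\colon\ \|x^*\| \le r,\ x^* + SHx^* \in A\}$ is weak$^*$ compact, and so $K := H(\Lambda)$ is compact. If $a^* \in A$ then $x^* \mapsto a^* - SHx^*$ is a weak$^*$ continuous map of the ball $\{\|x^*\| \le r\}$ into itself. By the Schauder--Tychonoff theorem, it has a fixed point, that is to say, there exists $x^* \in \Lambda$ such that $x^* + SHx^* = a^*$. Thus, from \eqref{A4}, $(S + \nabla f)(K) = A$.
\par
In view of \eqref{A3}, we can apply \Thm{SELthm} with $\Omega := E \setminus K$, the single function $\theta_1 := 1_\Omega$, and $C_1 := Y$. Then \eqref{A1} follows from \eqref{SEL2} and \eqref{SEL3}.
\end{proof}

The proof of \Lem{ONTOlem} is the classical Galerkin argument of Browder and Minty, with the weak$^*$ topology of $\ell_1 = c_0^*$ taking the place of a weak topology.

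\begin{lemma}\label{ONTOlem}
Let $T\colon\ \ell_1 \to \ell_\infty$ be admissible, $K \subset \ell_1$ be compact and $T(\ell_1 \setminus K) \subset c_0$. Then $R(T) \supset c_0$.
\end{lemma}
\begin{proof}
Let $y^* \in c_0$, and $E_n$ be the span of the first $n$ unit vectors of $\ell_1$. Since $T$ is coercive and norm-to-weak$^*$ continuous, Brouwer's theorem provides $x^{(n)} \in E_n$ such that $Tx^{(n)} - y^*$ vanishes on $E_n$. Then $\bra{x^{(n)}}{Tx^{(n)}} = \bra{x^{(n)}}{y^*}$ and so, by coercivity, $(x^{(n)})$ is bounded. Let $x$ be a $w(\ell_1,c_0)$ cluster point of this sequence. If $w \in E_m \setminus K$ and $n \ge m$ then
\begin{equation*}
\bra{x^{(n)} - w}{y^* - Tw} = \bra{x^{(n)} - w}{Tx^{(n)} - Tw} \ge 0.
\end{equation*}
Since $y^* - Tw \in c_0$, it follows that $\bra{x - w}{y^* - Tw} \ge 0$. The left side of this inequality is a continuous function of $w$ and, as $K$ is closed and nowhere dense, $\bigcup_mE_m \setminus K$ is dense in $\ell_1$. So the inequality holds for all $w \in \ell_1$, and the maximal monotonicity of $T$ gives $y^* = Tx$.
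\end{proof}

\begin{theorem}\label{RANGEthm}
Let $A$ be a weak$^*$ compact subset of $\ell_\infty$. Then there exists an admissible map $T\colon\ \ell_1 \to \ell_\infty$ such that
\begin{equation*}
R(T) = \overline{R(T)} = c_0 \cup A.
\end{equation*}
In particular, $c_0 \cup \{e^*\}$ is the range of a single-valued, everywhere defined, coercive, maximally monotone map.
\end{theorem}
\begin{proof}
Apply \Thm{Athm} to $Y := c_0$ and $A \cup \{0\}$, and then \Lem{ONTOlem}. The set $c_0 \cup A$ is closed.
\end{proof}

\begin{remark}
Let $x\dbs \in E\dbs \setminus \wh E$ and $\bra{a^*}{x\dbs} = 1$. From \eqref{KER}, \Thm{Athm} applies with $Y := \ker x\dbs$ and $A := \{a^*\}$. So every separable nonreflexive space carries an admissible map $T$ whose range has an isolated point. Since $T$ is injective, $x \mapsto \bra{Tx}{x\dbs}$ is the characteristic function of a single point. Thus a discontinuous function can occur in \eqref{BI1} even when $x\dbs$ is sequential, although some continuous ones cannot.
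\par
Separability cannot be omitted from \Thm{Athm}. By Grothendieck's theorem \cite[Chapter VII]{DIESTEL}, weak$^*$ convergent sequences in $\ell_\infty^*$ converge weakly. So, if $T$ is an admissible map on $\ell_\infty$, all the functions $x \mapsto \bra{Tx}{x\dbs}$ are continuous.
\end{remark}

\begin{problem}
Is $c_0 \cup (e^* + c_0)$ the range of an admissible map on $\ell_1$?
\end{problem}

\end{document}
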